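# Early Dropping Without Faithfulness: One Run on Randomly Thinned Data Identifies a Markov Blanket

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward selection with early dropping (FBED) is a fast feature selection method. In the sample limit it finds the Markov blanket with two runs if the distribution is faithful to a Bayesian network, and with unboundedly many runs if it is faithful to a maximal ancestral graph. We remove both the assumption and the extra runs. The idea is to discard an arbitrarily small fraction of the samples beforehand, using a random rule that depends only on the predictors. We determine exactly which conditional independencies of the target survive this step, and deduce that a single run then identifies a Markov blanket of **every** distribution. The variables may be discrete or continuous, and the blanket may have any size and need not be unique. With plain logistic regression tests, however badly misspecified, the output still contains a Markov blanket. Finally, for binary data with a bounded number of relevant variables, we determine the trade-off between samples and tests up to logarithmic factors.

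## 1 Introduction

Feature selection asks for a minimal set of predictors that carries all the available information about a target. Such a set is called a Markov blanket. Besides reducing the cost of prediction, it describes the neighborhood of the target in a causal model.

Stepwise methods look for a Markov blanket by adding and removing one variable at a time. Borboudakis and Tsamardinos (2017) accelerated them by *early dropping*: a variable found independent of the target is ignored for the rest of the current run. Their algorithm FBED$^K$ performs up to $K+1$ runs. They proved that FBED$^1$ is correct for distributions faithful to a Bayesian network, and FBED$^\infty$ for distributions faithful to a directed maximal ancestral graph.

These guarantees have three limitations. First, the fastest version, FBED$^0$, can fail even under faithfulness. Second, every version fails when the target is the XOR of two fair bits. Third, the proofs need exact independence tests, whereas in practice the algorithm is run with regression models that are rarely correct.

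The second limitation has received much attention. For the related algorithms of Margaritis and Thrun (2000) and Tsamardinos et al. (2003), faithfulness can be weakened to the composition property (Peña et al., 2007; Statnikov et al., 2013). Azadkia and Chatterjee (2021) use a quantitative condition of the same kind. All of these exclude XOR. Margaritis (2009), Marx et al. (2021) and Lee et al. (2026) handle interactions by searching over subsets, at a cost exponential in the order of the interaction. Backward elimination and total conditioning (Koller and Sahami, 1996; Pellet and Elisseeff, 2008) avoid this search, but condition on all predictors, including pure noise.

In this work we address all three limitations by one preprocessing step, which we call **random thinning**. In Section 3 we show that, for every distribution and with probability one:

- (a) an independence of the target holds after thinning exactly when it comes from a factorization of the conditional distribution;
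- (b) FBED$^0$ on the thinned data identifies a Markov blanket of the original distribution;
- (c) with logistic regression tests in place of exact tests, it returns a superset of a Markov blanket.

Statement (b) is the main result. Like the original theorems, it concerns the sample limit. In Section 4 we quantify the number of samples needed and prove a matching lower bound.

Reweighting data to expose XOR-like relations is not our idea. It is the *skewing* heuristic of Page and Ray (2003), which Lantz et al. (2007) applied to Bayesian networks and Hellerstein et al. (2009) analyzed for Boolean functions of independent inputs. Mossel et al. (2004) and Kalai and Teng (2008) exploit generic product distributions, and Chandrasekaran and Klivans (2025) exploit Markov random fields with a perturbed external field. Xu et al. (2022) and Guan et al. (2026) use weights that make the predictors independent, which requires positivity and an estimate of those weights. The latter also prove a genericity result for such weights. Our rule is drawn without looking at the data, and the predictors may have any joint distribution.

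## 2 Notation and Preliminaries

The target is $T$, the predictors are $\mathbf V=\{V_1,\dots,V_p\}$, and their joint distribution is $P$. Bold letters denote sets of variables. Every variable takes values in a standard Borel space and is coded by an injective measurable map into $[0,1]$. This does not affect conditional independence, which we write as $(T\perp X\mid\mathbf S)$.

### 2.1 Markov Blankets

A set $\mathbf S\subseteq\mathbf V$ is **sufficient** if $(T\perp\mathbf V\setminus\mathbf S\mid\mathbf S)$. A **Markov blanket** is an inclusion-minimal sufficient set. One always exists, and under the faithfulness assumptions above it is unique.

Throughout, $\mathbf R\subseteq \mathbf V$ is any set such that $(T,\mathbf R)$ is independent of $\mathbf V\setminus\mathbf R$, and $r=|\mathbf R|$. We call its members **relevant**. The algorithm does not know $\mathbf R$, and $\mathbf R=\mathbf V$ is always allowed.

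### 2.2 Selection with Early Dropping

FBED$^K$ maintains a selected set $\mathbf S$, initially empty. A **run** starts with all unselected variables as candidates. Each iteration tests the candidates against $T$ given $\mathbf S$ and drops those declared independent. It then moves one surviving candidate, chosen by a **ranking rule**, into $\mathbf S$. The run ends when no candidate is left. (Our proofs are unchanged if dropping follows the inclusion, as in the original pseudocode.)

After $K+1$ runs, or after a run that selects nothing, the **backward phase** begins. It removes one variable $X$ at a time for as long as some $X\in\mathbf S$ is declared independent of $T$ given $\mathbf S\setminus X$. Ordinary forward-backward selection (FBS) reconsiders all unselected variables in each iteration.

The sample limit is modeled by an **exact oracle**, which answers each independence query correctly for the distribution of the data it is given.

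## 3 Early Dropping for Arbitrary Distributions

### 3.1 The Random Thinning Step

For $h=(h_1,\dots,h_p)\in C[0,1]^p$, define the distribution $P_h$ by
$$dP_h\;\propto\;\exp\Big(-\sum_{i=1}^p h_i(V_i)\Big)\,dP .$$

> **Algorithm 1: FBED$^0$ with random thinning**
>
> **Input:** a dataset, the target $T$, and $\varepsilon\in(0,1)$.
>
> 1. Draw independent $\xi_{ij}$, uniform on $[0,1]$, and set $h^\xi_i(x)=\frac{\varepsilon}{p}\sum_{j\ge1}2^{-j}\xi_{ij}x^j$.
> 2. Keep each row $(t,v)$ independently with probability $\exp\big(-\sum_i h_i^\xi(v_i)\big)$.
> 3. Return the output of FBED$^0$ on the kept rows.

Each row is kept with probability at least $1-\varepsilon$. Given $\xi$, the kept rows are an i.i.d. sample from $Q=P_{h^\xi}$, so existing tests apply without modification. Below, "almost surely" refers to $\xi$, for fixed $P$ and $\varepsilon$.

The distributions $P$ and $Q$ have the same null sets and the same conditional law of $T$ given $\mathbf V$. A set is sufficient exactly when this conditional law is, up to a null set, a function of that set. Hence **$P$ and $Q$ have the same sufficient sets and the same Markov blankets**.

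Other independencies do change. Let $T=V_1\oplus V_2$ for independent fair bits. Under $Q$ the bits are independent with means $q_1,q_2<1/2$, and
$$\operatorname{Cov}_Q(T,V_1)=q_1(1-q_1)(1-2q_2)\neq0 .$$
The rule has to be random, because for each fixed $h$ there is a $P$ for which $P_h$ is the fair XOR distribution.

### 3.2 Comparing FBED With and Without Thinning

#### 3.2.1 Theoretical Properties

**Definition 1 (Splitting).** Let $X\in\mathbf V\setminus\mathbf S$. The set $\mathbf S$ **splits** $T$ from $X$ if, for $P$-almost every $s$, the variables of $\{T\}\cup(\mathbf V\setminus\mathbf S)$ can be partitioned into two groups that are independent under $P(\cdot\mid\mathbf S=s)$, with $T$ in one group and $X$ in the other. The partition may depend on $s$.

Splitting plays the role that separation plays in an undirected graph, but it is defined for every distribution. The next theorem says that thinned data are faithful to it.

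**Theorem 1.** *For every $P$, almost surely, for all $\mathbf S$ and $X$, the independence $(T\perp X\mid\mathbf S)$ holds under $Q$ if and only if $\mathbf S$ splits $T$ from $X$. Moreover, under $Q$,*
$$(T\perp X\mid\mathbf S)\ \Longrightarrow\ (T\perp X\mid\mathbf S\cup\mathbf Z)\qquad\text{for all }\mathbf Z\subseteq\mathbf V\setminus X.\tag{1}$$

*Proof.* Given in Appendix A.

Property (1) is the strong union axiom of Pearl (1988) for statements about $T$. It says that a dropped variable can never become informative again.

Borboudakis and Tsamardinos give the example $X=T+Y$, with $T$ and $Y$ independent Gaussians, in which FBED$^0$ loses $Y$. There the empty set does not split $T$ from $Y$, because $X$ depends on both. After thinning, $Y$ is therefore kept.

Theorem 1 differs from the fact that almost all parameters of a Bayesian network are faithful (Meek, 1995). That fact says nothing about a particular $P$. Here $P$ is arbitrary and the algorithm supplies the randomness.

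#### 3.2.2 Identifying Markov Blankets with One Run

**Theorem 2.** *Let $P$ be any distribution, and run Algorithm 1 with an exact oracle for $Q$. Almost surely, the following hold for every ranking rule.*

1. *The output is a Markov blanket of $T$ under $P$.*
2. *The run selects the same variables, in the same order, as the forward phase of FBS on $Q$. Further runs would select nothing.*
3. *Every conditioning set lies in $\mathbf R$, and at most $(r+1)p+r^2$ tests are made.*

*In addition, every Markov blanket of $T$ is the output for some ranking rule.*

*Proof.* Given in Appendix A.

If $P$ is faithful to a Bayesian network or a maximal ancestral graph, Theorem 2 gives the conclusion of the two original theorems with $K=0$. Table 1 compares the guarantees.

| Method | Assumption on $P$ | Runs | Tests | Conditioning set size |
|---|---|---|---|---|
| FBED$^1$ | faithful to a Bayesian network | 2 | $O(rp)$ | $\le r$ |
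| FBED$^\infty$ | faithful to an ancestral graph | unbounded | $O(rp)$ | $\le r$ |
| FBS | composition | no dropping | $O(rp)$ | $\le r$ |
| Backward elimination | none | not applicable | $p$ | $p-1$ |
| **Algorithm 1** | **none** | **1** | $O(rp)$ | $\le r$ |

*Table 1: Guarantees in the sample limit, for $r\ge1$.*

The last row cannot be achieved by querying an oracle for $P$ itself. Let $T$ be the parity of an unknown set $\mathbf M$ of $k$ out of $p$ fair bits, so that $r=k$. A query $(T\perp X\mid\mathbf S)$ reports dependence only if $X\in\mathbf M\subseteq\mathbf S\cup X$. When $|\mathbf S|\le k$, this happens for at most $k$ choices of $\mathbf M$. A deterministic algorithm with such conditioning sets therefore needs $\big(\binom pk-1\big)/k$ queries in the worst case, while Algorithm 1 makes $O(kp)$.

#### 3.2.3 Misspecified Tests

Let $T\in\{0,1\}$. We call $P$ **non-separable** if every affine function $\ell(\mathbf V)$ with $(2T-1)\ell\ge0$ almost everywhere vanishes almost everywhere. This is the usual condition for a logistic fit to exist. It holds whenever $0<P(T=1\mid\mathbf V)<1$.

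The **logistic oracle** declares $X$ independent of $T$ given $\mathbf S$ if adding $X$ to the logistic regression of $T$ on $\mathbf S$ does not increase the maximal expected log-likelihood. The regression has an intercept and linear terms only. We do not assume that it is correct.

**Theorem 3.** *Let $T$ be binary and $P$ non-separable. Almost surely, every independence declared by the logistic oracle for $Q$ is a true conditional independence under $Q$. Moreover, for every ranking rule:*

1. *Algorithm 1 with the logistic oracle returns a sufficient subset of $\mathbf R$.*
2. *If its backward phase uses the exact oracle instead, it returns a Markov blanket.*
3. *If the Markov blanket $\mathbf M$ is unique and $P(T=1\mid\mathbf M)$ is a logistic model, the logistic oracle alone yields $\mathbf M$.*

*Proof.* Given in Appendix A.

Thus linear tests lose no information about the target, whatever the form of the dependence. Exact tests are needed only to prune the selected set, and at most $r^2$ of them are used. The effect is akin to the use of generic exponential weights in specification testing (Bierens, 1990).

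An arbitrary target can be reduced to this case, with no separability condition. Draw independent uniform $\zeta_j\in[0,1]$, and replace $T$ in each row by a coin $T'$ with success probability $\frac14+\frac12\sum_{j\ge1}2^{-j}\zeta_jT^j$.

**Corollary 1.** *For every $P$, almost surely in $(\zeta,\xi)$, Algorithm 1 with target $T'$ and the logistic oracle returns a subset of $\mathbf R$ that is sufficient for $T$.*

*Proof.* Given in Appendix A.

The logistic oracle is the sample limit of selection by BIC. Even under misspecification, the likelihood-ratio statistic is bounded in probability when the two population fits coincide, and grows linearly otherwise (Vuong, 1989). For variables with finite ranges, BIC on saturated models realizes the exact oracle in the same way.

## 4 Finite-Sample Evaluation

The dependencies created by thinning can be weak, so we now ask how many samples they require. In this section all variables take values in $\{0,1\}$.

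Let $\mathcal P(p,k,r,\gamma)$ be the class of distributions with at most $r$ relevant variables and a Markov blanket $\mathbf M$ of size at most $k$ such that
$$\mathbb E\big(\mathbb E[T\mid\mathbf V]-\mathbb E[T\mid\mathbf V\setminus X]\big)^2\ge\gamma\qquad\text{for all }X\in\mathbf M.\tag{2}$$
Condition (2) asks only that each member of $\mathbf M$ matter given all other predictors. Parities satisfy it with $\gamma=1/4$.

### 4.1 Trading Samples for Tests

A bounded loss of data permits stronger weights when fewer variables are involved. Fix $1\le m\le p$, and divide $\mathbf V$ into $m$ groups of size at most $q=\lceil p/m\rceil$. A **block** is a union of $k-1$ groups, with repetition allowed, so there are at most $m^{k-1}$ blocks.

Put $\kappa=(6k^2q\log p)^{-1/2}$, and draw independent $\theta_i$ uniformly from $[-\kappa,\kappa]$. For each block $\mathbf B$, thin a copy of the same $n$ rows, keeping a row with probability
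$$\rho_{\mathbf B}(v)=\min\{1,\exp(\theta_{\mathbf B}\cdot v-1)\},\qquad \theta_{\mathbf B}\cdot v=\sum_{i:\,V_i\in\mathbf B}\theta_iv_i .$$

Let $f_{\mathbf B}(t,x,s)$ be the number of kept rows with $(T,X,\mathbf S)=(t,x,s)$, divided by $n$. The test for $\mathbf B$ rejects if, for some $s$, the $2\times2$ table $f_{\mathbf B}(\cdot,\cdot,s)$ has determinant at least $\tau$ in absolute value. Dependence is declared if the test rejects for some block.

**Theorem 4.** *Fix $2\le k\le r$ and $\gamma,\delta\in(0,1)$. There are constants $c,C,p_0>0$, depending only on these, such that the following holds for $p\ge p_0$, $1\le m\le p$ and $P\in\mathcal P(p,k,r,\gamma)$. Let $d=2k-2$ for FBED$^0$ and $d=k-1$ for FBED$^\infty$. If $\tau=c\kappa^d$ and*
$$n\ge C\,(q\log p)^d\log p,$$
*then with probability at least $1-\delta$ the algorithm returns $\mathbf M$ after at most $Cpm^{k-1}$ tests, for any ranking rule.*

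*Proof.* Given in Appendix A.

For FBED$^\infty$, the product of the numbers of samples and tests is $O(p^k\log^kp)$ for every $m$. The choice $m=1$ uses one thinned dataset and $O(p)$ tests. The choice $m=p$ has the cost of a search over subsets.

### 4.2 A Matching Lower Bound

A **thinned test of width $b$** keeps each row independently, with a probability given by an arbitrary function of the predictors. It then accepts or rejects after reading $T$ and at most $b$ predictors on the kept rows.

Let $P_0$ make $T,V_1,\dots,V_p$ independent fair bits. Let $P_{\mathbf M}$ have the same predictors, with $T$ the parity of $\mathbf M$.

**Theorem 5.** *Consider an adaptive, possibly randomized algorithm that accesses $n$ rows only through the decisions of at most $N$ thinned tests of width $b$, each of level at most $1/(8N)$ under $P_0$. Suppose that $\binom pk\ge4$ and that, for every $\mathbf M$ of size $k$, the algorithm returns $\mathbf M$ with probability at least $3/4$ under $P_{\mathbf M}$. Then*
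$$nN\ge2^{-b-3}\binom pk .$$

*Proof.* Given in Appendix A.

The algorithm of Theorem 4 is of this form with $b=r+1$, if it ranks by index and is halted when it selects more than $r$ variables. Indeed, under $P_0$ the expected tables have determinant zero for every $\theta$, so Hoeffding's inequality gives the level condition for large $C$. The trade-off of FBED$^\infty$ is therefore optimal in this class, up to a factor $O(\log^kp)$, for every $m$.

## 5 Conclusion

After an arbitrarily light random thinning, one run of forward selection with early dropping, followed by the backward phase, identifies a Markov blanket of any distribution. The forward phase needs only logistic regression tests.

The guarantee has limits. Conditioning sets are bounded by the number of relevant variables, which can exceed the size of the blanket. The finite-sample constants depend on that number. Theorem 5 shows that, on the hardest distributions, tests saved must be paid for in samples. We have not evaluated the method experimentally.

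## Appendix A. Proofs

We use the semi-graphoid axioms, which hold for every distribution (Pearl, 1988). Besides symmetry, they are:

- **Decomposition:** $(\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z)\Rightarrow(\mathbf X\perp\mathbf Y\mid\mathbf Z)$.
- **Weak union:** $(\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z)\Rightarrow(\mathbf X\perp\mathbf Y\mid\mathbf Z\cup\mathbf W)$.
- **Contraction:** $(\mathbf X\perp\mathbf Y\mid\mathbf Z)\wedge(\mathbf X\perp\mathbf W\mid\mathbf Z\cup\mathbf Y)\Rightarrow(\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z)$.

We also use the fact that a real-analytic function on a Euclidean space vanishes identically if its zero set has positive Lebesgue measure.

Call $F:C[0,1]^p\to\mathbb R$ **regular** if it is continuous in the supremum norm, unchanged when constants are added to the $h_i$, and real-analytic on every finite-dimensional affine subspace.

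**Lemma 1.** *If $F$ is regular and not identically zero, then $F(h^\xi)\ne0$ almost surely.*

*Proof.* Suppose $F(h^\xi)=0$ with positive probability. Fix $m$, and write $h^\xi$ as its terms of degree at most $m$ plus an independent tail. By Fubini's theorem, there is a value $g_m$ of the tail for which $F$ vanishes on a set of positive measure of the first $pm$ coefficients. By analyticity, $F(u+g_m)=0$ for every tuple $u$ of polynomials of degree at most $m$.

Since $\|g_m\|_\infty\le2^{-m}$, continuity gives $F(u)=0$ for every tuple of polynomials. These are dense, so $F\equiv0$. ∎

The algebraic step in the next lemma is a version of the criterion for variable-disjoint factors of multilinear polynomials (Shpilka and Volkovich, 2010). Garrabrant et al. (2024) study the related question of which independencies hold under all product distributions.

**Lemma 2.** *Let $\mu$ be a distribution of $(T,X,Z_1,\dots,Z_m)$ on $[0,1]^{m+2}$. Suppose that $T$ and $X$ are independent under every reweighting of $\mu$ by $w=\prod_jw_j(Z_j)$ with all $w_j$ continuous and positive. Then, for some $J\subseteq\{1,\dots,m\}$, the vectors $(T,Z_J)$ and $(X,Z_{J^c})$ are independent under $\mu$.*

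*Proof.* For bounded measurable $f$ and $g$, the hypothesis gives
$$\mathbb E[f(T)g(X)w]\;\mathbb E[w]=\mathbb E[f(T)w]\;\mathbb E[g(X)w].\tag{3}$$
Partition $[0,1]$ into dyadic intervals of length $2^{-L}$. By bounded convergence, (3) also holds when the $w_j$ are positive step functions on this partition.

Let $\mu(t,x,z)$ be the distribution of the discretized variables, and define the polynomial
$$\Phi(\alpha,\beta,u)=\sum_{t,x,z}\mu(t,x,z)\,\alpha_t\,\beta_x\prod_ju_{j,z_j}.$$
Then (3) reads
$$\Phi(\alpha,\beta,u)\,\Phi(\mathbf 1,\mathbf 1,u)=\Phi(\alpha,\mathbf 1,u)\,\Phi(\mathbf 1,\beta,u).\tag{4}$$
This holds on an open set, so it is an identity of polynomials. None of the four polynomials is zero.

The polynomial $\Phi$ is homogeneous of degree one in each of the vectors $\alpha,\beta,u_1,\dots,u_m$. Its factors are then homogeneous in each vector, and degrees add. Hence each vector occurs in exactly one irreducible factor, and with degree one.

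Let $\Phi_1$ be the irreducible factor containing $\alpha$. It is prime, so it divides one of the two factors on the right of (4). It cannot divide $\Phi(\mathbf 1,\beta,u)$, which does not involve $\alpha$. So it divides $\Phi(\alpha,\mathbf 1,u)$, and therefore does not involve $\beta$.

Let $J$ index the vectors $u_j$ occurring in $\Phi_1$. Comparing coefficients in $\Phi=\Phi_1\cdot(\Phi/\Phi_1)$ gives $\mu(t,x,z)=\mu_1(t,z_J)\,\mu_2(x,z_{J^c})$ for real arrays $\mu_1,\mu_2$. Summing out each group shows that the discretized distribution is the product of its two marginals.

Some $J$ occurs for infinitely many $L$. The dyadic partitions are nested and generate the Borel sets, so the independence holds for this $J$ without discretization. ∎

**Lemma 3.** *Suppose that $Q$ satisfies (1), and that every independence declared by the oracle holds under $Q$. Then the selected set is sufficient after the first run, and stays so during the backward phase. If the backward phase uses the exact oracle, the output is a Markov blanket.*

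*Proof.* Let $\mathbf S$ be the set selected by the run, and let $X_1,\dots,X_m$ be the other predictors. Each $X_j$ was declared independent of $T$ given a subset of $\mathbf S$. By (1),
$$(T\perp X_j\mid\mathbf S\cup\{X_1,\dots,X_{j-1}\})\qquad\text{for all } j.$$
Repeated contraction shows that $\mathbf S$ is sufficient. If $\mathbf S$ is sufficient and $(T\perp X\mid\mathbf S\setminus X)$, then $\mathbf S\setminus X$ is sufficient, again by contraction.

Finally, suppose the output $\mathbf S$ has a sufficient proper subset $\mathbf S'$, and let $X\in\mathbf S\setminus\mathbf S'$. Weak union and decomposition give $(T\perp X\mid\mathbf S\setminus X)$. An exact backward phase would then not have stopped. ∎

**Lemma 4.** *For every $r$ and $\delta>0$ there is $c>0$ with the following property. Let $G$ be a polynomial in at most $r$ variables, of degree at most two in each, whose largest coefficient has absolute value $g>0$. If the $v_j$ are independent, lie in $[-2,2]$ and have densities at most $2$, then $\Pr(|G(v)|<cg)\le\delta$.*

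*Proof.* We may fix the number of variables and assume $g=1$. If the claim fails, there are such polynomials $G_n$ for which $\{|G_n|<1/n\}$ has volume at least $2^{-r}\delta$ in the cube. Along a subsequence they converge uniformly to a polynomial $G\ne0$. For every $t>0$, the set $\{|G|\le t\}$ then has volume at least $2^{-r}\delta$. Hence so does $\{G=0\}$, which is impossible. ∎

### Proof of Theorem 1

There are finitely many pairs $(X,\mathbf S)$, so we fix one. Let $\mu_s$ be a regular conditional distribution of $(T,\mathbf V\setminus\mathbf S)$ given $\mathbf S=s$ under $P$. The corresponding conditional distribution under $P_h$ is
$$d\mu_{s,h}\propto\exp\Big(-\sum_{V_i\notin\mathbf S}h_i(V_i)\Big)d\mu_s .$$
For a partition $J$ of these variables into two groups separating $T$ from $X$, let $E_J$ be the set of $s$ for which $\mu_s$ is a product across $J$. This set is measurable, since it is defined by countably many identities between moments.

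**Suppose that $\mathbf S$ splits $T$ from $X$.** The sets $E_J$ cover almost every $s$. Shrink them so that they are disjoint. For $s\in E_J$, the measure $\mu_{s,h}$ is also a product across $J$, because the weight factorizes. So the two groups are independent given $\mathbf S$ under $P_h(\cdot\mid\mathbf S\in E_J)$, whenever this event has positive probability.

Weak union and decomposition give $(T\perp X\mid\mathbf S\cup\mathbf Z)$ under the same measure, for every $\mathbf Z\subseteq\mathbf V\setminus X$. The events $\{\mathbf S\in E_J\}$ are determined by $\mathbf S$, so this independence holds under $P_h$ itself, for every $h$.

**Suppose that $\mathbf S$ does not split $T$ from $X$.** Then the set $E$ of values lying in no $E_J$ has positive probability. Fix $s\in E$. By Lemma 2, $T$ and $X$ are dependent under $\mu_{s,h}$ for some $h$. As they are bounded, there are integers $a,b\ge1$ for which
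$$h\mapsto\operatorname{Cov}_{\mu_{s,h}}(T^a,X^b)$$
is not identically zero. This function is regular, so by Lemma 1 it is almost surely non-zero at $h^\xi$.

By Fubini's theorem, for almost every $\xi$, the variables $T$ and $X$ are dependent under $\mu_{s,h^\xi}$ for almost every $s\in E$. Since $Q(\mathbf S\in E)>0$, the independence $(T\perp X\mid\mathbf S)$ fails under $Q$.

The two cases together give the equivalence and (1). ∎

### Proof of Theorem 2

By Theorem 1 we may assume that $Q$ satisfies (1).

**Part 1.** This follows from Lemma 3, as $P$ and $Q$ have the same Markov blankets.

**Part 2.** By (1), a variable that is dependent on $T$ given the current set was dependent given every earlier set, so it has not been dropped. By induction, FBED$^0$ and FBS choose among the same variables in every iteration. The run ends with a sufficient set, so a further run selects nothing.

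**Part 3.** The weight factorizes, so $(T,\mathbf R)$ is independent of $\mathbf V\setminus\mathbf R$ under $Q$ as well. Thus $(T\perp X\mid\mathbf S)$ whenever $\mathbf S\subseteq\mathbf R$ and $X\notin\mathbf R$, and by induction only members of $\mathbf R$ are selected. The run has at most $r+1$ iterations of at most $p$ tests each. The backward phase makes at most $r+(r-1)+\dots+1\le r^2$ tests.

**Every blanket is attained.** Let $\mathbf M$ be a Markov blanket, and rank its members first. For $X\in\mathbf M$, the independence $(T\perp X\mid\mathbf M\setminus X)$ fails, since otherwise $\mathbf M\setminus X$ would be sufficient. By (1), it also fails given every subset of $\mathbf M\setminus X$. So the run selects all of $\mathbf M$ and then drops the other variables, and the backward phase removes nothing. ∎

### Proof of Theorem 3

Fix $(X,\mathbf S)$, and write $\mathbb E_h$ for expectation under $P_h$.

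**Step 1: the score is regular.** Let $\mathcal L$ be the finite-dimensional space of affine functions of $\mathbf S$, identified when they agree almost everywhere. The logistic loss is
$$\Lambda_h(\ell)=\mathbb E_h\big[\log(1+e^\ell)-T\ell\big].$$
Its Hessian on $\mathcal L$ is positive definite. It is bounded below by $\mathbb E_h\max\{0,-(2T-1)\ell\}$, which is continuous, positively homogeneous, and positive for $\ell\ne0$ by non-separability. Hence $\Lambda_h$ is coercive and has a unique minimizer $\ell_h$. With $\pi_h=1/(1+e^{-\ell_h})$, the first-order conditions are
$$\mathbb E_h[(T-\pi_h)\ell]=0\qquad\text{for all }\ell\in\mathcal L.\tag{5}$$

Put $F(h)=\mathbb E_h[(T-\pi_h)X]$. By convexity, the logistic oracle for $P_h$ declares independence exactly when $F(h)=0$.

If $h'\to h$, then $\Lambda_{h'}/\Lambda_h\to1$ uniformly on $\mathcal L$. So $\Lambda_h(\ell_{h'})\to\min\Lambda_h$, which forces $\ell_{h'}\to\ell_h$. All variables are bounded, so the analytic implicit function theorem applies to (5). It shows that $\ell_h$ is analytic on finite-dimensional affine subspaces. Therefore $F$ is regular.

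By Lemma 1, it remains to show that $F\equiv0$ implies $(T\perp X\mid\mathbf S)$ under every $P_h$. Assume $F\equiv0$.

**Step 2: an inequality that does not involve the fit.** Let $t=\mathbb E_hT\in(0,1)$ and $\eta=\mathbb E_h[T\mid\mathbf S]$. Let $H$ be the binary entropy in nats.

Since $F(h)=0$, we have $\operatorname{Cov}_h(T,X)=\mathbb E_h[(\pi_h-t)X]$. By (5), $\mathbb E_h\pi_h=t$. Using $|X|\le1$ and Pinsker's inequality for Bernoulli distributions,
$$2\operatorname{Cov}_h(T,X)^2\le2\,\mathbb E_h(\pi_h-t)^2\le\mathbb E_h\operatorname{KL}(\pi_h\,\|\,t)=H(t)-\mathbb E_hH(\pi_h).$$
Now $H(\pi_h)=\log(1+e^{\ell_h})-\pi_h\ell_h$, so (5) gives $\mathbb E_hH(\pi_h)=\Lambda_h(\ell_h)$. The true conditional probability minimizes the logarithmic loss, so $\Lambda_h(\ell_h)\ge\mathbb E_hH(\eta)$. Hence, for every $h$,
$$2\operatorname{Cov}_h(T,X)^2\le H(\mathbb E_h\eta)-\mathbb E_hH(\eta).\tag{6}$$

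**Step 3: localization.** Fix $h$. Both sides of (6) are continuous functions of the averages over $\mathbf S$ of four bounded functions: $\eta$, $H(\eta)$, $\mathbb E_h[X\mid\mathbf S]$ and $\mathbb E_h[TX\mid\mathbf S]$.

Changing the $h_i$ with $V_i\in\mathbf S$ leaves these four functions unchanged. It multiplies the distribution of $\mathbf S$ by an arbitrary product of positive continuous functions of single coordinates. The indicator of a dyadic box is a bounded pointwise limit of such products. So (6) also holds when the averages are taken conditionally on any dyadic box of positive probability.

Let the boxes shrink to a point $s$. By martingale convergence, for almost every $s$, the four averages tend to the values of the four functions at $s$. The right side of (6) then tends to zero. Therefore
$$\operatorname{Cov}_h(T,X\mid\mathbf S=s)=0\qquad\text{for almost every }s.\tag{7}$$

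**Step 4: independence.** Let $X=V_i$. Apply (7) with $h_i(x)$ replaced by $h_i(x)-\lambda x$, for all rational $\lambda$. The resulting conditional covariance is the derivative in $\lambda$ of
$$\mathbb E_h[Te^{\lambda X}\mid\mathbf S=s]\,\big/\,\mathbb E_h[e^{\lambda X}\mid\mathbf S=s].$$
For almost every $s$ this ratio is therefore constant, and equal to $\eta(s)$. Differentiating repeatedly at $\lambda=0$ gives $\mathbb E_h[(T-\eta(s))X^b\mid\mathbf S=s]=0$ for all $b\ge0$. As $X$ is bounded and $T$ is binary, $(T\perp X\mid\mathbf S)$ holds under $P_h$. This proves the first assertion.

**Parts 1–3.** Theorem 1 and Lemma 3 now give sufficiency and Part 2. If $\mathbf S\subseteq\mathbf R$ and $X\notin\mathbf R$, then $F(h)=\mathbb E_h[T-\pi_h]\,\mathbb E_hX=0$. So only members of $\mathbf R$ are selected, which completes Part 1.

In Part 3, the output $\mathbf S$ is sufficient and hence contains $\mathbf M$. Suppose that $X\in\mathbf S\setminus\mathbf M$. The logistic fit on $\mathbf S\setminus X$ equals $P(T=1\mid\mathbf V)$, so the score of $X$ is zero. The backward phase would then not have stopped. ∎

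### Proof of Corollary 1

We have $P(T'=1\mid\mathbf V)\in[\frac14,\frac34]$, so the distribution of $(T',\mathbf V)$ is non-separable. Also, $(T',\mathbf R)$ is independent of $\mathbf V\setminus\mathbf R$. By Theorem 3, it suffices to show that almost surely every set sufficient for $T'$ is sufficient for $T$.

Suppose that $\mathbf S$ is not sufficient for $T$. Then $D_j=\mathbb E[T^j\mid\mathbf V]-\mathbb E[T^j\mid\mathbf S]$ is non-zero in $L^2$ for some $j=j_0$. The set $\mathbf S$ is sufficient for $T'$ only if $\sum_j2^{-j}\zeta_jD_j=0$. Given the other coefficients, at most one value of $\zeta_{j_0}$ satisfies this equation. There are finitely many sets $\mathbf S$, so the claim follows. ∎

### Proof of Theorem 4

Let $\eta=\mathbb E[T\mid\mathbf V]$ and $\gamma'=2^{-r}\gamma$. By (2), every sufficient set contains $\mathbf M$, so $\mathbf M\subseteq\mathbf R$. Also by (2),
$$\mathbb E\operatorname{Var}(\eta\mid\mathbf W)\ge\gamma\qquad\text{whenever }\mathbf M\not\subseteq\mathbf W.\tag{8}$$
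All constants below depend only on $k,r,\gamma,\delta$. We consider only conditioning sets $\mathbf S\subseteq\mathbf R$, which is justified in Step 4.

**Step 1: ideal tables.** Put $\lambda=6k\log p$, so that $kq\kappa^2=1/\lambda$. For $v\in[0,1]^p$ and $|\mathbf B|\le kq$, Hoeffding's lemma gives
$$\mathbb E_\theta\exp\big(\lambda(\pm\theta_{\mathbf B}\cdot v-1)\big)\le e^{-\lambda/2}=p^{-3k}.$$
Note that $0\le e^y-\min\{1,e^y\}\le e^{\lambda y}$. Apply Markov's inequality and a union bound over the blocks. With probability at least $1-2p^{-k-1}$, every block satisfies
$$\mathbb E\big[e^{\theta_{\mathbf B}\cdot\mathbf V-1}-\rho_{\mathbf B}(\mathbf V)\big]\le p^{-k}\qquad\text{and}\qquad\theta_{\mathbf B\setminus\mathbf R}\cdot\mathbb E\mathbf V\ge-1.\tag{9}$$
By Jensen's inequality, the second bound gives $Z_{\mathbf B}:=\mathbb E\,e^{\theta_{\mathbf B\setminus\mathbf R}\cdot\mathbf V}\ge e^{-1}$.

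Let $D_{\mathbf B}(X,s)$ be the determinant of the *ideal table*, whose entries are
$$\mathbb E\big[e^{\theta_{\mathbf B}\cdot\mathbf V-1}\,\mathbf 1\{T=t,X=x,\mathbf S=s\}\big].$$
This table comes from a product reweighting of $P$. So $D_{\mathbf B}(X,s)=0$ if $X\notin\mathbf R$ or $\mathbf S\supseteq\mathbf M$.

For $X\in\mathbf R$ we have $D_{\mathbf B}(X,s)=(Z_{\mathbf B}/e)^2\,G_{X,s}(u)$, where $G_{X,s}$ is the determinant of the table
$$\mathbb E\Big[\prod_{V_j\in\mathbf R}(1+u_jV_j)\,\mathbf 1\{T=t,X=x,\mathbf S=s\}\Big].$$
Here $u_j=e^{\theta_j}-1$ for $V_j\in\mathbf B$, and $u_j=0$ otherwise. The polynomial $G_{X,s}$ has degree at most two in each $u_j$.

**Step 2: a large coefficient.** Suppose that $\mathbf M\not\subseteq\mathbf S$. We claim that, for a constant $c_1>0$:

- (i) for *every* $X\in\mathbf M\setminus\mathbf S$, some $G_{X,s}$ has a monomial in the variables indexed by $\mathbf M\setminus X$ whose coefficient has absolute value at least $c_1$;
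- (ii) for *some* $X\in\mathbf M\setminus\mathbf S$, there is such a monomial that is square-free.

The degrees of these monomials are at most $2k-2$ and $k-1$ respectively.

*Proof of (i).* Let $\mathbf A=\mathbf M\setminus(\mathbf S\cup X)$, and set $u_j=0$ outside $\mathbf A$. By (8), there is a value $w=(s,z)$ of $(\mathbf S,\mathbf A)$ with
$$P(w)\operatorname{Var}(\eta\mid w)=P(w)\,\pi(1-\pi)\Delta^2\ge\gamma'.$$
Here $\pi=P(X=1\mid w)$, and $\Delta\in[-1,1]$ is the difference between the values of $\eta$ at $X=1$ and $X=0$. The table $P(T=t,X=x,w)$ has determinant $P(w)^2\pi(1-\pi)\Delta$, which is at least $\gamma'^2$ in absolute value.

In the variables $y_j=1+u_j$ we have $1+u_jV_j=y_j^{V_j}$, and this determinant is the coefficient of $\prod_jy_j^{2z_j}$ in $G_{X,s}$. Passing from $y$ to $u$ is a fixed invertible linear map on coefficients, which proves (i).

*Proof of (ii).* Choose $s$ with $P(s)\operatorname{Var}(\eta\mid s)\ge\gamma'$, and let $t_s=\mathbb E[T\mid s]$. For $J\subseteq\mathbf M\setminus\mathbf S$, let $V_J$ be the product of the variables in $J$, and put
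$$a_J=\mathbb E[(T-t_s)V_J\mathbf 1\{\mathbf S=s\}],\qquad b_J=\mathbb E[V_J\mathbf 1\{\mathbf S=s\}].$$
Then $a_\emptyset=0$, $b_\emptyset\ge\gamma'$ and $0\le b_J\le b_\emptyset$.

On $\{\mathbf S=s\}$, Möbius inversion gives $\eta=\sum_Je_JV_J$ with $\sum_J|e_J|\le3^k$. Since $\sum_Je_Ja_J=P(s)\operatorname{Var}(\eta\mid s)$, some $|a_J|$ is at least $3^{-k}\gamma'$.

Choose $J$ to maximize $2^{-(k+1)|J|}|a_J|$. Then $J\ne\emptyset$ and $|a_J|\ge2^{-k(k+1)}3^{-k}\gamma'$. Moreover, $|a_I|\le2^{-k-1}|a_J|$ for all $I\subsetneq J$.

Take any $X\in J$. For a weight $\omega$, the determinant of the weighted table of $(T,X)$ equals $\mathbb E[TX\omega]\,\mathbb E[\omega]-\mathbb E[T\omega]\,\mathbb E[X\omega]$. This is unchanged when $T$ is replaced by $T-t_s$. So the coefficient of $\prod_{V_j\in J\setminus X}u_j$ in $G_{X,s}$ is
$$\sum_{I\subseteq J\setminus X}\big(a_{J\setminus I}\,b_I-a_I\,b_{J\setminus I}\big).$$
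One term is $a_Jb_\emptyset$. Each of the fewer than $2^k$ other terms is at most $2^{-k-1}|a_J|b_\emptyset$ in absolute value. The sum is therefore at least $|a_J|b_\emptyset/2$ in absolute value, which proves (ii).

**Step 3: a large determinant.** Use (i) for FBED$^0$ and (ii) for FBED$^\infty$. For each of the at most $r2^r$ resulting pairs $(X,\mathbf S)$, choose a block $\mathbf B\supseteq\mathbf M\setminus X$.

The variables $v_j=u_j/\kappa$, for $V_j\in\mathbf B\cap\mathbf R$, satisfy the hypotheses of Lemma 4. As a polynomial in them, $G_{X,s}$ has a coefficient of absolute value at least $c_1\kappa^d$. By Lemma 4 and a union bound, with probability at least $1-\delta/3$, we have $|G_{X,s}(u)|\ge c_2\kappa^d$ for all these pairs. Set $\tau=e^{-4}c_2\kappa^d/2$. Under (9), this gives $|D_{\mathbf B}(X,s)|\ge2\tau$.

**Step 4: sampling error and correctness.** There are at most $4\cdot3^rp^k$ table entries with $\mathbf S\subseteq\mathbf R$. For large $C$, Hoeffding's inequality places all of them within $\tau/20$ of their expectations, with probability at least $1-\delta/3$. By (9), the expectations are within $p^{-k}$ of the ideal entries. For large $p$ we have $p^{-k}\le\tau/20$, because $\kappa^d\ge(6k^2p\log p)^{-(k-1)}$. Each empirical determinant therefore differs from the ideal one by less than $\tau$.

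All these events hold together with probability at least $1-\delta$ for large $p$. On their intersection, independence is declared whenever $X\notin\mathbf R$ or $\mathbf S\supseteq\mathbf M$. Dependence is declared for all pairs from Step 3. In particular, the selected set stays inside $\mathbf R$.

FBED$^0$ never drops a member of $\mathbf M$, by (i). FBED$^\infty$ cannot stop before it has selected all of $\mathbf M$, by (ii). In the backward phase, as long as $\mathbf S\supseteq\mathbf M$, every $X\in\mathbf S\setminus\mathbf M$ is declared independent. Every $X\in\mathbf M$ is declared dependent, since it is the only member of $\mathbf M$ outside $\mathbf S\setminus X$. Hence the output is $\mathbf M$.

There are at most $2r+1$ forward iterations. So at most $((2r+1)p+r^2)\,m^{k-1}$ tests are made. ∎

### Proof of Theorem 5

The proof adapts the orthogonality argument for statistical queries of Blum et al. (1994).

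Consider one test, with retention probability $\rho$, that reads the predictors $\mathbf U$. Each row yields either the symbol "discarded" or a pair $(t,u)$. The symbol has the same probability under $P_0$ and $P_{\mathbf M}$.

Put $\rho_u=\rho\,\mathbf 1\{\mathbf U=u\}$ and $\chi_{\mathbf M}=(-1)^{\sum_{V_i\in\mathbf M}V_i}$. The pair $(t,u)$ has probability $\frac12\mathbb E\rho_u$ under $P_0$, and $\frac12\big(\mathbb E\rho_u+(-1)^t\mathbb E[\rho_u\chi_{\mathbf M}]\big)$ under $P_{\mathbf M}$. The chi-squared divergence for one row is thus
$$\Delta_{\mathbf M}=\sum_{u:\,\mathbb E\rho_u>0}\frac{\mathbb E[\rho_u\chi_{\mathbf M}]^2}{\mathbb E\rho_u}.$$
The functions $\chi_{\mathbf M}$ are orthonormal and $\rho_u^2\le\rho_u$. Bessel's inequality gives $\sum_{\mathbf M}\Delta_{\mathbf M}\le2^b$.

The squared Hellinger distance $\sum(\sqrt\mu-\sqrt\nu)^2$ is at most the chi-squared divergence. It is subadditive over independent rows and does not increase under processing. So the event $E$ that the test rejects satisfies $\big(\sqrt{P_{\mathbf M}(E)}-\sqrt{P_0(E)}\big)^2\le n\Delta_{\mathbf M}$, and hence
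$$P_{\mathbf M}(E)\le2P_0(E)+2n\Delta_{\mathbf M}.$$

Now fix the internal randomness of the algorithm, and follow the branch on which every test accepts. This branch consists of at most $N$ fixed tests and one fixed output. The algorithm can succeed only if that output is $\mathbf M$ or one of those tests rejects. Averaging over $\mathbf M$, and then over the internal randomness,
$$\frac34\le\binom pk^{-1}+2N\cdot\frac1{8N}+2^{b+1}nN\binom pk^{-1}.$$
The first two terms sum to at most $1/2$, and the bound follows. ∎
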